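\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\jet}{\operatorname{jet}}

\title{The Coin-Flip Diffusion Has a Score:\\ Smooth Equilibria at Every Small Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperfinite approach to score-based modeling replaces Brownian increments by coin flips and then differentiates the law of the resulting walk. Yet no step of such a walk smooths anything, and for a linear drift its equilibrium is a Bernoulli convolution, whose regularity is a notorious problem. We show that nonlinearity removes the difficulty.

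Consider the Euler recursion on the line for a strongly convex, analytic, non-quadratic potential with bounded higher derivatives, driven by any bounded standardized noise. For every $r$ and \emph{every} sufficiently small step size, the stationary law has a $C^r$ density, with bounds independent of the step size. Its score converges to the continuum score, with an explicit first correction in which the kurtosis enters through $\kappa-3$, and it gives the backward mean of the walk. In higher dimensions, under an explicit nonlinearity condition, we prove absolute continuity at every small step size and convergence in total variation. No arithmetic, separation or transversality hypothesis is used. The main tool is a rounding scheme that inserts a continuously distributed perturbation into a long composition of discrete random maps, at a cost of two bits per map.
\end{abstract}

\section{Introduction}

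Since Anderson's construction of Brownian motion \cite{anderson}, nonstandard stochastic analysis has described a diffusion as a walk driven by coin flips with an infinitesimal time step. Krishnan \cite{krishnan} proposes to base score-based generative modeling on this description. The first proof of the backward mean identity in that paper applies Bayes' rule to the Rademacher recursion and expands its density. A later section argues that noise of kurtosis $\kappa\ne3$ biases the score. In both places the smoothness used is that of the limiting diffusion. A more basic question is left open: \emph{does the walk itself have a score?}

We study this question for the recursion
\begin{equation}\label{eq:rec}
X_{n+1}=X_n-h\nabla V(X_n)+\sqrt{2h}\,\xi_n ,
\end{equation}
which is the grid recursion of \cite{krishnan} with drift $-\nabla V$ and diffusion tensor $2I$. It is also the unadjusted Langevin algorithm with the Gaussian noise replaced by $\xi_n$. With coin flips and a deterministic start, the law of $X_n$ is atomic. With a smooth start, the elementary bounds on the derivatives of the density grow exponentially in time. The real issue is therefore the stationary law $\nu_h$.

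The numerical literature does not reach this issue. Weak expansions \cite{tt} concern smooth test functions. The local limit theorems of Konakov and Mammen \cite{km} and the total variation bounds of Bally and Rey \cite{br} need noise with a density or an absolutely continuous component. There is a reason for this. If $V(x)=x^2/2$ and $\xi_n=\pm1$, then $\nu_h$ is a rescaled Bernoulli convolution of ratio $1-h$. Erd\H{o}s showed that it is singular when $(1-h)^{-1}$ is a Pisot number, and that it has a $C^r$ density for \emph{almost every} sufficiently small $h$ \cite{erdos}. Solomyak \cite{solomyak} proved absolute continuity for almost every $h<1/2$. Varj\'u \cite{varju} and Kittle and Kogler \cite{kk,kk2} treat algebraic parameters, the latter reaching continuous densities. As far as we know, even absolute continuity for \emph{all} small $h$ is open.

Other systems of finitely many maps present a similar picture. Transversality gives absolute continuity for almost every parameter \cite{bsss}. The $C^r$ densities of Bourgain \cite{bourgain} and of Lindenstrauss and Varj\'u \cite{lv} rest on spectral gaps in Lie groups, which are verified for algebraic generators. Brown, Lee, Obata and Ruan \cite{blor} obtain $L^2$ densities under open conditions, near volume-preserving Anosov maps. None of these results gives regularity of $\nu_h$ on a whole interval of step sizes.

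\subsection{Summary of results}

Throughout, $V$ is analytic, strongly convex and nonlinear in the sense of Assumption \ref{ass}. On the line the last requirement says only that $V$ is not quadratic. The noise is bounded, with mean zero and identity covariance. We write $\pi$ for the probability density proportional to $e^{-V}$.

\begin{enumerate}
\item \textbf{Smooth Equilibrium (Theorem \ref{thm:smooth}).} Let $d=1$. For every $r$ there is $h_r>0$ such that, for all $h<h_r$, the law $\nu_h$ has a $C^r$ density $p_h$, bounded in $C^r$ independently of $h$ and of the noise law. By transfer, for \emph{every} infinitesimal time step the internal stationary density is $S$-$C^r$ for all standard $r$.

\item \textbf{Score Expansion and Backward Mean (Theorem \ref{thm:score}).} If also $\E\xi^3=0$ and $\E\xi^4=\kappa$, then, uniformly on compact sets,
\[
(\log p_h)'=-V'-\frac h\pi\Big[\frac12(V''\pi)'+\frac{\kappa-3}{6}\,\pi'''\Big]+O(h^{3/2}).
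\]
The backward mean identity of \cite{krishnan} holds for the stationary walk, with the walk's own score.

\item \textbf{Absolute Continuity in Every Dimension (Theorem \ref{thm:ac}).} For every $d$ and all sufficiently small $h$, the law $\nu_h$ has a density $p_h$, and $\|p_h-\pi\|_{L^1}\le Ch^c$ for some $c>0$.
\end{enumerate}

\subsection{Broader outlook}

\textbf{Why nonlinearity helps.} Let $\Phi_T$ be the random map obtained by running the recursion for $T$ blocks of time. The central limit theorem describes the Taylor coefficients of one block only to a fixed precision. We show that this is enough to write, locally and to high order,
\[
\Phi_T\circ\theta_0=\theta\circ\Gamma ,
\]
where $\theta_0$ is a random polynomial whose law we choose, and $\Gamma$ carries only about $2T$ bits of information on $\theta_0$. We have no control over the law of $\theta$. However, $\theta$ acts after the contraction, on a much smaller set, so fewer of its digits matter than of $\theta_0$. The surplus grows with the order of the Taylor expansion. A nonlinear drift makes all orders available, whereas affine maps have no coefficients beyond the first.

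\textbf{Borrowed tools.} We use H\"ormander's theorem and the decoupling theorem of Bourgain, Demeter and Guth \cite{bdg}. The latter is iterated in the manner of Pramanik and Seeger \cite{ps}, and Lemma \ref{lem:list} is close in spirit to the restricted projection theorem of Gan, Guo and Wang \cite{ggw}. Taylor polynomials of high degree were used by Rapaport \cite{rapaport} to compute the dimension of analytic self-conformal measures.

Section \ref{sec:set} fixes the setting and Section \ref{sec:round} develops the rounding scheme. Sections \ref{sec:smooth} and \ref{sec:score} treat the line, and Section \ref{sec:ac} treats general dimension. Two preliminary results are proved in the appendices.

\section{The recursion and its blocks}\label{sec:set}

\begin{assumption}[Potential and Noise]\label{ass}
The function $V:\R^d\to\R$ is real analytic, each of its derivatives of order at least two is bounded, and $\nabla^2V\succeq\lambda I$ with $\lambda>0$. After a translation, $\nabla V(0)=0$. Moreover:
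\begin{itemize}
\item if $d=1$, then $V$ is not quadratic;
\item if $d\ge2$, then the functions $1$ and $\partial^\beta V$, $2\le|\beta|\le4$, are linearly independent.
\end{itemize}
The $\xi_n$ are independent copies of $\xi$, where $|\xi|\le B$, $\E\xi=0$ and $\E\xi\xi^\top=I$.
\end{assumption}

An example on the line is $V(x)=x^2/2+\log\cosh x$. Remark \ref{rem:ex} gives examples in every dimension, including Bayesian logistic regression.

Constants $C,c>0$ and thresholds may depend on $V$, on $B$ and on parameters that have been fixed. They never depend on $h$, on the noise law, or on the time $T$ and frequency $N$ used below. For small $h$, each step of \eqref{eq:rec} is a diffeomorphism with Lipschitz constant at most $1-\lambda h$. Hence there is a unique stationary law $\nu_h$, it has compact support, and it is the weak limit of the law of $X_n$.

\begin{definition}[Blocks]
A block $g$ is the random composition of $n_h=\lceil1/(\lambda h)\rceil$ steps of \eqref{eq:rec}. For independent blocks $g_1,g_2,\dots$ put $\Phi_t=g_t\circ\dots\circ g_1$ and $P^tf(x)=\E f(\Phi_t(x))$. Given $A\ge1$, let
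\[
G_T=\Big\{\sum_{t=1}^T|\Phi_t(0)|\le AT\Big\}.
\]
\end{definition}

\begin{lemma}[Block Estimates]\label{lem:block}
There are $L,C_0\ge1$ such that, for small $h$ and all $t,j\ge1$,
\begin{equation}\label{eq:der}
|D\Phi_t|\le e^{-t},\quad |D(\Phi_t^{-1})|\le e^{Lt},\quad |D^j\Phi_t|\le C(j)e^{-t},\quad |D^j(\Phi_t^{-1})|\le C(j)e^{jLt}.
\end{equation}
Also $\E e^{|\Phi_t(0)|}\le C$, $\int e^{|x|}d\nu_h\le C$ and $\PP(G_T^c)\le e^{(C_0-A)T}$.
\end{lemma}

\begin{proof}
One step has derivative $I-h\nabla^2V$ and higher derivatives $O(h)$, so Gr\"onwall's inequality gives \eqref{eq:der} for $t=1$. The first two bounds are multiplicative. For $j\ge2$, the chain rule and induction on $j$ show that the remaining two suprema satisfy $a_t\le e^{-1}a_{t-1}+Ce^{-2t}$ and $a_t\le e^La_{t-1}+Ce^{jLt}$, respectively. This proves \eqref{eq:der}.

Gr\"onwall's inequality also shows that $g(x)$ is a Lipschitz function of the path $(\sqrt h\sum_{i<n}\xi_i)_{n\le n_h}$ in the supremum norm, uniformly in $x$ and $h$. For the zero path $g(0)=0$. Hoeffding's maximal inequality therefore gives $\E e^{2|g(0)|}\le C$. The remaining claims follow from $|\Phi_t(0)|\le\sum_{s\le t}e^{s-t}|g_s(0)|$, independence, and the inequalities of Jensen and Markov.
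\end{proof}

\begin{lemma}[Coarse Nonconcentration]\label{lem:coarse}
\emph{(a)} If $d=1$, there is $C_1$ such that, for each $\delta>0$ and all $h<h_0(\delta)$, we have $\PP(g(x)\in J)\le C_1|J|$ for all $x$ and all intervals with $|J|\ge\delta$.

\emph{(b)} For every $d$ there is $\alpha\in(0,1]$ such that, for small $h$, every ball of radius $s$ has $\nu_h$-measure at most $Cs^\alpha$.
\end{lemma}

For $k\ge2$, let $\mathcal P_k$ be the space of polynomial maps $\R^d\to\R^d$ of degree at most $k$, normed by the largest coefficient. Let $\mathcal J_k\subset\mathcal P_k$ consist of those with invertible linear part. We write $\jet(F)$ for the Taylor polynomial of degree $k$ of $F$ at $0$, and $\iota_z(y)=z+y$. Nonlinearity enters the paper only through the next statement.

\begin{proposition}[Limiting Jets Have a Density]\label{prop:jet}
For every $k$ there is a continuous probability transition density $\varrho$ on $\mathcal J_k\times\mathcal J_k$ with the following property. If $h\to0$ and $\theta_h\to\theta\in\mathcal J_k$, then the law of $\jet(g\circ\theta_h)$ converges weakly to $\varrho(\theta,b)\,db$. The noise law may vary with $h$.
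\end{proposition}

Proposition \ref{prop:jet} and Lemma \ref{lem:coarse} are proved in Appendices \ref{app:jet} and \ref{app:coarse}.

\section{Rounding of jets}\label{sec:round}

\subsection{Inserting a random perturbation}

The essential feature of the following lemma is that the base $4$ does not depend on $k$.

\begin{lemma}[Rounding]\label{lem:round}
Fix $k\ge2$ and $A\ge1$. There are $\tau,h_0>0$ such that the following holds for $h<h_0$, $T\ge1$ and $|x_0|\le AT$. Let $\theta_0\in\mathcal P_k$ be random and independent of the blocks, with $\theta_0(0)=x_0$ and $\|\theta_0-\iota_{x_0}\|\le\tau$. Then there are random $\theta,\Gamma\in\mathcal P_k$, with $\Gamma$ taking countably many values, such that:
\begin{enumerate}
\item[(i)] $\jet(\Phi_T\circ\theta_0)=\jet(\theta\circ\Gamma)$;
\item[(ii)] $\Gamma(0)=0$, $\|\Gamma\|\le Ce^{-T}$ and $\|\theta-\iota_{\Phi_T(x_0)}\|\le1/(4d)$;
\item[(iii)] $\PP(G_T,\ \Gamma=\gamma\mid\theta_0)\le w(\gamma)$ for deterministic weights with $\sum_\gamma w(\gamma)\le C4^T$.
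\end{enumerate}
\end{lemma}

By (i), (ii), \eqref{eq:der} and Taylor's theorem, for $|y|\le1$,
\begin{equation}\label{eq:taylor}
|(\Phi_T\circ\theta_0-\theta\circ\Gamma)(y)|\le C|y|^{k+1},\qquad |D(\Phi_T\circ\theta_0-\theta\circ\Gamma)(y)|\le C|y|^k .
\end{equation}

\begin{proof}
\textbf{1. The recursion.} Partition $\mathcal P_k$ into half-open cubes $Q_a$ of side $\tau$, indexed by the polynomials $a$ with coefficients in $\tau\mathbb Z$. Put $z_0=x_0$. Given $\theta_{t-1}$, let $b_t=\jet(g_t\circ\theta_{t-1})$, define $a_t$ by $b_t\in Q_{a_t}$, and set
\[
z_t=a_t(0),\qquad \bar a_t=a_t-z_t,\qquad \theta_t=\jet(b_t\circ\bar a_t^{-1}).
\]
Suppose $\|\theta_{t-1}-\iota_{z_{t-1}}\|\le1/(4d)$. By \eqref{eq:der}, the nonconstant coefficients of $b_t$ and the inverse of its linear part are bounded. For small $\tau$ the same holds for $\bar a_t$, so the local inverse exists and has bounded jet. Since
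\[
\theta_t-\iota_{z_t}=\jet\big((b_t-a_t)\circ\bar a_t^{-1}\big),
\]
we get $\|\theta_t-\iota_{z_t}\|\le C_2\tau$, with $C_2\ge1$ independent of $\tau$ and $t$. Require $C_2\tau\le1/(4d)$. By induction,
\[
\theta_t\in\Theta_{z_t}\quad\text{for all }t,\qquad\text{where }\Theta_z=\{\theta:\|\theta-\iota_z\|\le C_2\tau\}.
\]
Put $\theta=\theta_T$ and $\Gamma=\jet(\bar a_T\circ\dots\circ\bar a_1)$. The identities $\jet(g_t\circ\theta_{t-1})=\jet(\theta_t\circ\bar a_t)$ give (i), and also $\theta_t(0)=\Phi_t(x_0)$. Then $\Gamma=\jet(\theta^{-1}\circ\Phi_T\circ\theta_0)$, and \eqref{eq:der} gives (ii).

\textbf{2. The cost of one block.} Define
\[
w(z,a)=\sup_{\vartheta\in\Theta_z}\PP\big(\jet(g\circ\vartheta)\in Q_a\big),\qquad s(z)=\sum_aw(z,a).
\]
For $\vartheta\in\Theta_z$, the polynomial $\jet(g\circ\vartheta)$ lies within $C\tau$ of $\jet(g\circ\iota_z)$. Thus $w(z,a)\le\PP(\jet(g\circ\iota_z)\in Q_a^+)$, where $Q_a^+$ is the $C\tau$-neighborhood of $Q_a$. These neighborhoods overlap at most $C_3$ times, with $C_3\ge2$ independent of $\tau$. Hence $s(z)\le C_3$ for all $z$.

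Let $A'=4A\log_2C_3$. We claim that, if first $\tau$ and then $h$ are small,
\begin{equation}\label{eq:two}
s(z)\le2\qquad\text{for all }z\in\tau\mathbb Z^d\text{ with }|z|\le A'.
\end{equation}
By Lemma \ref{lem:block} there is a compact $\mathcal K\subset\mathcal J_k$, independent of $\tau$ and $h$, such that $\PP(\jet(g\circ\iota_z)\notin\mathcal K)\le1/(4C_3)$ for $|z|\le A'$. The cubes with $Q_a^+\cap\mathcal K=\emptyset$ contribute at most $1/4$ to $s(z)$. For small $\tau$ the other cubes lie in a fixed compact subset of $\mathcal J_k$. Uniform continuity of $\varrho$ on compact sets shows that the sum of $\sup_{\vartheta\in\Theta_z}\int_{Q_a}\varrho(\vartheta,b)\,db$ over these cubes is at most $5/4$ once $\tau$ is small.

Fix such a $\tau$. Only finitely many pairs $(z,a)$ remain. For each of them, Proposition \ref{prop:jet} and compactness give $\PP(\jet(g\circ\vartheta)\in Q_a)\to\int_{Q_a}\varrho(\vartheta,b)\,db$ as $h\to0$, uniformly in $\vartheta\in\Theta_z$ and in the noise law. This proves \eqref{eq:two}.

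\textbf{3. Summation.} Since $g_t$ is independent of $\theta_0,g_1,\dots,g_{t-1}$, a given sequence $(a_1,\dots,a_T)$ has conditional probability at most $\prod_tw(z_{t-1},a_t)$, whatever $\theta_0$ is. On $G_T$,
\[
\sum_{t<T}|z_t|\le T+\sum_{t<T}\big(|\Phi_t(0)|+e^{-t}|x_0|\big)\le4AT.
\]
So at most $T/\log_2C_3$ of these points have $|z_t|>A'$, and $\prod_ts(z_{t-1})\le C_34^T$. As $w(z,\cdot)/s(z)$ is a probability kernel, the products $\prod_tw(z_{t-1},a_t)$ over all sequences with $\sum_{t<T}|z_t|\le4AT$ sum to at most $C_34^T$. The sequence determines $\Gamma$, and (iii) follows.
\end{proof}

\subsection{A small-ball estimate}

\begin{lemma}[Small Balls in Function Space]\label{lem:ball}
Let $d=1$ and fix $A,u,R_{\max}\ge1$. For small $h$ and large $T$ the following holds. If $20(L+5)u^2\le R\le R_{\max}$, if $I$ is an interval of length $e^{-uT}$ with center in $[-AT,AT]$, and if $v$ is any function on $I$, then
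\[
\PP\Big(G_T,\ \sup_I|\Phi_T-v|\le e^{-RT}\Big)\le\exp\Big(-\frac{R^2T}{5u^2}\Big).
\]
\end{lemma}

\begin{proof}
Call the event $\mathcal E$. Put $\ell=e^{-uT}$, $\delta=e^{-RT}$ and $k=\lceil R_{\max}\rceil$. Apply Lemma \ref{lem:round} at the center $x_0$ of $I$, with
\[
\theta_0(y)=x_0+y+\sum_{j=2}^k\zeta_jy^j ,
\]
where the $\zeta_j$ are independent and uniform on $[-\tau,\tau]$. Divide the possible values of $\theta$ into cells by specifying the coefficient of $y^j$ to precision $\delta(\ell e^{-T})^{-j}$. On $G_T$ we have $|\theta(0)|\le2AT$, so the number of cells is at most
\[
CT\exp\Big(T\sum_{j\ge0}(R-j(u+1))_+\Big)\le CT\exp\Big(T\Big[\frac{R^2}{2(u+1)}+R\Big]\Big).
\]

Consider two outcomes in $\mathcal E$, the second marked by a star, with the same $\Gamma$ and the same cell. For $|y|\le\ell/4$ we have $|\Gamma(y)|\le C\ell e^{-T}$, so $|\theta(\Gamma(y))-\theta^*(\Gamma(y))|\le C\delta$. By \eqref{eq:taylor}, $|\Phi_T(\theta_0(y))-\Phi_T^*(\theta_0^*(y))|\le C\delta$. Both arguments lie in $I$, where $|\Phi_T-\Phi_T^*|\le2\delta$. Hence $|\theta_0(y)-\theta_0^*(y)|\le Ce^{LT}\delta$ for $|y|\le\ell/4$, and therefore $|\zeta_j-\zeta_j^*|\le Ce^{LT}\delta\ell^{-j}$.

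So on $\mathcal E$ the value of $\Gamma$ and the cell confine $\zeta$ to a deterministic box. The probability of this box is at most
\[
C\exp\Big(-T\sum_{j\ge2}(R-L-ju)_+\Big)\le C\exp\Big(-T\Big[\frac{R^2}{2u}-(L+2)R\Big]\Big).
\]
Sum over cells and over values of $\Gamma$, using (iii) and $CT4^T\le e^{2T}$. We obtain
\[
-\frac1T\log\PP(\mathcal E)\ge\frac{R^2}{2u(u+1)}-(L+5)R\ge\frac{R^2}{5u^2}.\qedhere
\]
\end{proof}

\section{Smoothness of the equilibrium on the line}\label{sec:smooth}

In this section $d=1$. Fix an integer $K\ge7L$ and put $W(x)=(1+|x|)^K$. Lemma \ref{lem:block} gives $P^tW\le CW$ for all $t$. The spectrum of a function is the support of its Fourier transform. For $N\ge1$, let $\mathcal F_N$ be the set of $f$ with $|f|\le W$ and spectrum in $\{N\le|\eta|\le4N\}$. Convolution with suitable Schwartz kernels shows that such an $f$ satisfies $|f^{(n)}|\le C(n)N^nW$, and is the $n$th derivative of a function bounded by $C(n)N^{-n}W$.

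Let $\varphi$ be a real even Schwartz function whose Fourier transform is $1$ for $|\eta|\le1$ and $0$ for $|\eta|\ge2$. Write $S_N$ for convolution with $\varphi_N=N\varphi(N\,\cdot)$, and $\Delta_N=S_{2N}-S_N$.

\subsection{Few polynomials correlate with a high frequency}

We use the following form of the decoupling theorem \cite{bdg,glyz}. It is proved there at $q=j(j+1)$, and larger $q$ follow by the usual interpolation with $L^\infty$. Let $j\ge2$, $q\ge j(j+1)$ and $\epsilon>0$. Suppose that $F_1,\dots,F_H\in L^q(\R^j)$, and that the spectrum of $F_i$ lies within $C'H^{-j}$ of the arc $\{(s,\dots,s^j):(i-1)/H\le s\le i/H\}$. Then
\begin{equation}\label{eq:dec}
\Big\|\sum_iF_i\Big\|_q\le C(j,q,\epsilon,C')\,H^{1+\epsilon-\frac{j(j+1)}{2q}}\max_i\|F_i\|_q .
\end{equation}

\begin{lemma}[Short Lists]\label{lem:list}
For each $D\ge5$ there is $c_D\in(0,1/2)$ such that the following holds for large $N$. Let $f\in\mathcal F_N$, and let $\sigma$ be a positive measure on $[0,1)$ with $\sigma(J)\le|J|$ for all intervals with $|J|\ge N^{-1/5}$. Then the polynomials $v$ of degree at most $D$ with
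\[
\|v\|\le1,\qquad\Big|\int f\circ v\,d\sigma\Big|\ge N^{-c_D}
\]
can be covered by $N^4$ balls of radius $1/N$.
\end{lemma}

\begin{proof}
Put $q=D(D+1)$ and $\epsilon=1/(8q)$, and fix a large integer $H$. Let $\chi$ be a Schwartz function on the coefficient space $\R^{D+1}$, with spectrum in the unit ball and $\chi\ge1$ on $\{\|v\|\le2\}$. For an interval $I$ put $F_I(v)=\chi(v)\int_If\circ v\,d\sigma$. We claim that
\begin{equation}\label{eq:Lq}
\|F_{[0,1)}\|_q^q\le CN^{2-D+1/4}.
\end{equation}
A partition of unity in frequency, with a number of pieces independent of $N$, reduces the claim to the case where the spectrum of $f$ lies in $N'[1,1+H^{-D}]$ with $N/2\le|N'|\le4N$.

Let $I=[a,a+\ell)\subset[0,1)$, and use the coordinates $v(a+\ell s)=\sum_iv_is^i$. In the dual coordinates, the spectrum of $F_I$ consists of points $\eta(1,s,\dots,s^D)$, with $\eta$ in the spectrum of $f$ and $s\in[0,1]$, plus an error due to $\chi$ whose $i$th coordinate is $O(\ell^{-i})$. The same holds for each of the $H$ equal subintervals $I'$ of $I$, with $s$ restricted accordingly.

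Let $j\le D$ be the largest integer with $\ell^{-j}\le NH^{-D}$. Freeze all variables except $v_1,\dots,v_j$, rescale these by $N'$, apply \eqref{eq:dec}, and integrate over the frozen variables. (The maximum in \eqref{eq:dec} comes from an $\ell^2$ sum, which passes through this integration by Minkowski's inequality.) If $H$ is so large that the decoupling constants are at most $H^\epsilon$, the result is
\[
\frac{\|F_I\|_q}{|I|}\le H^{2\epsilon-\frac{j(j+1)}{2q}}\max_{I'}\frac{\|F_{I'}\|_q}{|I'|}.
\]
Iterate from $\ell=1$ until $N^{-1/5}\le\ell<HN^{-1/5}$. At that point $\|F_I\|_q\le C\sigma(I)\le C|I|$. Writing $\ell=N^{-t}$, we have $j=j(t):=\min(D,\lfloor1/t\rfloor)$ in all but boundedly many steps. Since
\[
\int_0^{1/5}\frac{j(t)(j(t)+1)}2\,dt=\frac D2+\frac{D-4}2=D-2,
\]
the claim \eqref{eq:Lq} follows.

The map $v\mapsto\int f\circ v\,d\sigma$ is $CN$-Lipschitz on $\{\|v\|\le2\}$. So $|F_{[0,1)}|\ge N^{-c_D}/2$ on a ball of radius $cN^{-1-c_D}$ about each polynomial in the statement. By \eqref{eq:Lq}, a $1/N$-separated set of such polynomials has at most $CN^{3+1/4+(q+D+1)c_D}$ elements. Take $c_D=1/(2(q+D+1))$.
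\end{proof}

\subsection{From coarse regularity to fine regularity}

Call a positive measure $\rho$ \emph{$b$-regular at scale $\delta$} if $\rho(J)\le b|J|$ for all intervals with $|J|\ge\delta$. By \eqref{eq:der}, $\rho P^t$ is then $be^{Lt}$-regular at the same scale.

\begin{proposition}[Damping for Regular Inputs]\label{prop:key}
There is $m\ge K$ such that the following holds for small $h$ and large $T$. Let $\rho$ be $e^{KT}$-regular at scale $e^{-mT}$, with $\int e^{|x|}d\rho\le e^T$. If $e^{mT}\le N\le e^{3mT}$ and $f\in\mathcal F_N$, then
\[
\Big|\int P^Tf\,d\rho\Big|\le e^{-KT}.
\]
\end{proposition}

\begin{proof}
\textbf{1. Parameters and truncation.} Put
\[
A=C_0+20K,\qquad u=6K,\qquad D=2000u,\qquad m=\max\{2uD,\ 4K/c_{2D},\ 100(L+5)u^2\}.
\]
Write $N=e^{RT}$, so that $m\le R\le3m$, and put $\varepsilon=N^{-1/D}$ and $\ell=e^{-uT}$. Then $e^{-mT}\le\varepsilon\le\ell e^{-3KT}$. Tile $\R$ by intervals of length $\varepsilon$. Call those that meet $[-AT/2,AT/2]$ \emph{windows}, and let $U$ be their union.

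The complement of $G_T\times U$ has $\PP\otimes\rho$-measure at most $2e^{T-10KT}$, and $\int P^T(W^2)\,d\rho\le Ce^T$. By Cauchy--Schwarz this complement contributes at most $Ce^{T-5KT}$ to $\int P^Tf\,d\rho$. On $G_T\times U$ we have $|\Phi_T|\le2AT$, so $|f\circ\Phi_T|\le T^{2K}$ for large $T$. It therefore suffices to show that the event
\[
\mathcal E=G_T\cap\Big\{\Big|\int_Uf\circ\Phi_T\,d\rho\Big|\ge\tfrac12e^{-KT}\Big\}
\]
has probability at most $e^{-3KT}$.

\textbf{2. A list for each window.} Call a window $J=[x_J,x_J+\varepsilon)$ \emph{bad} if $|\int_Jf\circ\Phi_T\,d\rho|\ge e^{-2KT}\varepsilon$. The function $s\mapsto\Phi_T(x_J+\varepsilon s)$ is within $CN^{-2}$ of its Taylor polynomial of degree $2D$. Write that polynomial as $T^2v$, so that $\|v\|\le1$ on $G_T$.

We apply Lemma \ref{lem:list} in degree $2D$, to the function $\tilde f=T^{-2K}f(T^2\,\cdot)\in\mathcal F_{T^2N}$ and to the image $\sigma$ on $[0,1)$ of $e^{-KT}\varepsilon^{-1}\rho|_J$. The hypothesis on $\sigma$ holds because $\varepsilon(T^2N)^{-1/5}\ge e^{-mT}$. If $G_T$ holds and $J$ is bad, then
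\[
\Big|\int\tilde f\circ v\,d\sigma\Big|\ge T^{-2K}e^{-3KT}-C/N\ge(T^2N)^{-c_{2D}}.
\]
So there is a deterministic list $\mathcal L_J$ of at most $N^5$ functions such that, on $G_T$, if $J$ is bad then $\Phi_T|_J$ is uniformly within $C/N$ of a member of $\mathcal L_J$.

\textbf{3. Separated bad windows.} The windows that are not bad contribute at most $2ATe^{-2KT}$ to the integral over $U$. On $G_T$ each bad window contributes at most $T^{2K}e^{KT}\varepsilon$. Tile $\R$ by intervals of length $\ell$. On $\mathcal E$, one of them, say $I$, contains the left endpoints of at least $cT^{-2K-1}e^{-2KT}\ell/\varepsilon$ bad windows. Put
\[
n=\lceil R/(2uD)\rceil\le R/(uD),
\]
which is bounded independently of $T$. For large $T$, a greedy choice gives bad windows $J_1,\dots,J_n$ whose left endpoints $x_1,\dots,x_n\in I$ are $\ell e^{-3KT}$-separated. There are at most $N^{6n}$ ways to choose such windows together with one member of each list.

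\textbf{4. Interpolation.} Fix one such choice. Let $\Phi_T,\Phi_T^*$ be two realizations that are within $C/N$ of the chosen functions, and put $F=\Phi_T-\Phi_T^*$. Its derivatives of positive order are bounded, and $|F|\le C/N$ on each $J_i$. Taylor expansion to degree $D$ gives
\[
|F^{(j)}(x_i)|\le CN^{-1}\varepsilon^{-j}\le CN^{-1/2}\qquad(0\le j<D/2).
\]
These are $n_1=nD/2$ Hermite data, and $R/(4u)\le n_1\le R/(2u)$. After rescaling $I$ to unit length the nodes are $e^{-3KT}$-separated, so all divided differences of the data are at most $CN^{-1/2}e^{3KTn_1}$. Newton's interpolation formula with remainder yields
\[
\sup_I|F|\le CN^{-1/2}e^{3KTn_1}+C\ell^{n_1}\le CN^{-1/4}\le N^{-1/5}.
\]
Thus each choice confines $\Phi_T|_I$ to one ball of radius $e^{-RT/5}$. Lemma \ref{lem:ball}, with $R/5$ in place of $R$ and $R_{\max}=m$, gives
\[
\PP(\mathcal E)\le\exp\Big(\frac{6R^2T}{uD}-\frac{R^2T}{125u^2}\Big)=\exp\Big(-\frac{R^2T}{200u^2}\Big)\le e^{-3KT}.\qedhere
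\]
\end{proof}

\subsection{Arbitrary starting points}

A point mass is not regular. We make it regular in stages, and start again with whatever mass is lost at each stage.

\begin{proposition}[Pointwise Damping]\label{prop:point}
Let $m$ be as in Proposition \ref{prop:key}. For small $h$, large $N$, $T=\lfloor m^{-1}\log N\rfloor$ and $f\in\mathcal F_N$,
\[
|P^{4T}f|\le Ce^{-KT/16}\,W .
\]
\end{proposition}

\begin{proof}
Since $|g(x)|\le|x|/e+|g(0)|$, there is $x_*$ such that $PW(x)\le2^{-K}W(x)$ for $|x|\ge x_*$. Fix a large integer $T_1$, and put
\[
T_j=2^{j-1}T_1,\qquad \delta_j=e^{-mT_j},\qquad t_j=1+T_1+\dots+T_j\le T_{j+1}.
\]
Take $h$ so small that Lemma \ref{lem:coarse}(a) holds at scale $\delta_1$.

\textbf{1. The stages.} Let $|x|\le x_*$ and $\rho_0=P(x,\cdot)$. We construct positive measures $\rho_j,\beta_j$, $j\ge1$, such that
\begin{equation}\label{eq:stage}
\rho_{j-1}P^{T_j}=\rho_j+\beta_j,\qquad \beta_j(\R)\le e^{-KT_j/2},\qquad \rho_j\text{ is }C_1e^{2Lt_j}\text{-regular at scale }\delta_{j+1}.
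\end{equation}
The last property holds for $j=0$. Every measure that occurs is dominated by some $P^t(x,\cdot)$, so its exponential moment is at most $Ce^{x_*}\le e^{T_1}$.

Suppose $\rho_{j-1}$ is given. Then $\rho'=\rho_{j-1}P^{T_j}$ is $b$-regular at scale $\delta_j$, with $b=C_1e^{2Lt_{j-1}+LT_j}$. In particular $|S_{M_0}\rho'|\le Cb$ for $M_0=1/\delta_j$. Proposition \ref{prop:key} and duality give $\|\Delta_M\rho'\|_1\le Ce^{-KT_j}$ for $M_0\le M\le M_0^3$. Choose $M_1=2^iM_0\in[M_0^2,2M_0^2)$. Then
\[
S_{M_1}\rho'=S_{M_0}\rho'+E,\qquad\|E\|_1\le CT_je^{-KT_j}.
\]
Let $\psi\ge0$ be a Schwartz function with spectrum in $[-1,1]$ and $\psi\ge1$ on $[-1,1]$. Tile $\R$ by intervals $J$ of length $1/M_1\le\delta_{j+1}$. For $y\in J$,
\[
M_1\rho'(J)\le\psi_{M_1}*\rho'(y)=\psi_{M_1}*S_{M_1}\rho'(y)\le Cb+\psi_{M_1}*|E|(y).
\]
Hence $\sum_J(\rho'(J)-Cb|J|)_+\le C\|E\|_1$. Obtain $\rho_j$ by scaling $\rho'$ down on each $J$ so as to remove this excess, and let $\beta_j$ be the removed part. Then $\rho_j$ is $3Cb$-regular at scale $\delta_{j+1}$, and \eqref{eq:stage} holds if $T_1$ is large. By Cauchy--Schwarz, $\int W\,d\beta_j\le Ce^{-KT_j/4}$.

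\textbf{2. A renewal inequality.} Put $a(t)=\sup|P^tf|/W$. There is $C_4\ge2$ with $a(t)\le C_4$ for all $t$. Assume $T\ge T_1$, and let $n\ge0$ be minimal with $T_{n+1}\ge T$. Then $t_n\le2T$. For $3T<t\le4T$ and $|x|\le x_*$,
\[
P^t(x,\cdot)=(\rho_nP^{t-T-t_n})P^T+\sum_{j=1}^n\beta_jP^{t-t_j}.
\]
The measure in parentheses is $C_1e^{6LT}$-regular at scale $e^{-mT}$, so Proposition \ref{prop:key} applies to it. For $|x|\ge x_*$ we use $PW\le2^{-K}W$ instead. Altogether,
\[
a(t)\le\max\Big\{2^{-K}a(t-1),\ e^{-KT}+C\sum_{j=1}^ne^{-KT_j/4}a(t-t_j)\Big\}\qquad(3T<t\le4T).
\]
Since $t_j\le2T_j$, we have $C\sum_je^{-KT_j/4+Kt_j/16}\le1/2$ if $T_1$ is large. The bound $a(t)\le C_4e^{-K(t-3T)/16}$ is trivial for $t\le3T$, and now follows by induction for $t\le4T$.
\end{proof}

\subsection{The smoothness theorem}

\begin{theorem}[Smooth Equilibrium]\label{thm:smooth}
Let $d=1$ and let Assumption \ref{ass} hold. For every integer $r\ge0$ there are $h_r>0$ and $C(r)$, depending only on $V$, $B$ and $r$, such that for every $h<h_r$ the law $\nu_h$ has a density $p_h\in C^r(\R)$ with
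\[
|p_h^{(j)}(x)|\le C(r)(1+|x|)^{-r}\qquad(0\le j\le r,\ x\in\R).
\]
\end{theorem}

\begin{proof}
Put $s=r+2$ and $K=\lceil100sL\rceil$. In this proof $N$ and $M$ are powers of two. Define $\omega(N)=\|W\Delta_N\nu_h\|_1$, which is bounded by Lemma \ref{lem:block}. By duality, $\omega(N)\le C|\int f\,d\nu_h|$ for some $f\in\mathcal F_N$. Let $N$ be large, let $T$ be as in Proposition \ref{prop:point}, and put $F=P^{4T}f$. Stationarity gives $\int f\,d\nu_h=\int F\,d\nu_h$.

\textbf{1. The frequencies of $F$.} By \eqref{eq:der}, $|F^{(n)}|\le C(n)N^nW$. Hence $|F-S_{N^2}F|\le CN^{-s}W$. Next, let $N'$ be the largest power of two not exceeding $Ne^{-5LT}$. With $\Phi=\Phi_{4T}$,
\[
S_{N'}F(y)=\E\int f(z)\,\varphi_{N'}\big(y-\Phi^{-1}(z)\big)\,(\Phi^{-1})'(z)\,dz .
\]
Integrate by parts $n$ times, use \eqref{eq:der}, and substitute $z=\Phi(x)$ again. This gives
\[
|S_{N'}F|\le C(n)(N'/N)^ne^{4(n+1)LT}W\le C(n)e^{(4-n)LT}W .
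\]
For a suitable fixed $n$ this is at most $CN^{-s}W$.

\textbf{2. Closing the estimate.} The rest of $F$ is $\sum_{N'\le M<N^2}\Delta_MF$. Moving $\Delta_M$ onto $\nu_h$ and using Proposition \ref{prop:point}, we get
\[
\omega(N)\le Ce^{-KT/16}\sum_{N'\le M<N^2}\omega(M)+CN^{-s}.
\]
For $Z\ge1$ let $\Omega=\sup_N\omega(N)\min(N,Z)^s$, which is finite. The sum has $O(T)$ terms, and $N/N'\le2e^{5LT}$. Therefore
\[
\omega(N)\min(N,Z)^s\le CTe^{(5sL-K/16)T}\,\Omega+C\le\tfrac12\Omega+C
\]
for all $N$ above a threshold independent of $Z$ and $h$. Below the threshold the left side is bounded. Thus $\Omega\le C$, and letting $Z\to\infty$ gives $\omega(N)\le CN^{-s}$.

Bernstein's inequality now yields $W|(\Delta_N\nu_h)^{(j)}|\le CN^{j+1-s}$. So the series $\nu_h=S_1\nu_h+\sum_N\Delta_N\nu_h$ converges in $C^r$ with weight $W\ge(1+|x|)^r$.
\end{proof}

\begin{remark}[The Threshold Must Depend on $r$]
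For Rademacher noise, let $x_+$ be the right endpoint of the support of $\nu_h$. It is fixed by the step with $\xi=1$, so $\nu_h$ gives mass at least $2^{-n}$ to an interval of length $O_h((1-\lambda h)^n)$ ending at $x_+$. A $C^r$ density vanishes to order $r$ at $x_+$, which forces $r+1\le\log2/(\lambda h)$. In particular $p_h$ is never $C^\infty$.
\end{remark}

\section{Score expansion and backward mean}\label{sec:score}

With Theorem \ref{thm:smooth} available, expansions of the kind used in \cite{krishnan} can be applied to the law of the walk itself.

\begin{theorem}[The Score of the Walk]\label{thm:score}
Let $d=1$ and let Assumption \ref{ass} hold. Put $\mu_3=\E\xi^3$ and $\kappa=\E\xi^4$. As $h\to0$:
\begin{enumerate}
\item[(a)] $\|p_h-\pi\|_1+\|p_h-\pi\|_\infty\le C(|\mu_3|\sqrt h+h)$, and $(\log p_h)'\to-V'$ uniformly on compact sets.
\item[(b)] If $\mu_3=0$, then, uniformly on compact sets,
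\[
(\log p_h)'=-V'-\frac h\pi\Big[\frac12(V''\pi)'+\frac{\kappa-3}6\,\pi'''\Big]+O(h^{3/2}).
\]
\item[(c)] For the stationary walk, uniformly for $y$ in compact sets,
\[
\E[X_n-X_{n+1}\mid X_{n+1}=y]=h\big(V'(y)+2(\log p_h)'(y)\big)+O(h^{3/2}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. The stationarity equation.} Write $p=p_h$, and let $Q$ be its distribution function. Let $x_\epsilon(y,\xi)$ be the solution $x$ of $x-\epsilon^2V'(x)+\sqrt2\,\epsilon\xi=y$. Stationarity says that $Q(y)=\E Q(x_\epsilon(y,\xi))$ at $\epsilon=\sqrt h$.

Hold $Q$ fixed and expand the right side to fourth order in $\epsilon$. The derivatives of $x_\epsilon$ grow at most polynomially in $y$, and $|x_\epsilon|\ge|y|-1$. By Theorem \ref{thm:smooth}, the remainder is therefore $O(\epsilon^5)$ in any fixed polynomially weighted $C^j$ norm, once $h$ is small. The coefficients are found by duality from the moments of the increment $\Delta=-hV'+\sqrt{2h}\,\xi$. Up to order $h^2$, the first four moments are
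\[
-hV',\qquad 2h+h^2V'^2,\qquad (2h)^{3/2}\mu_3-6h^2V',\qquad 4\kappa h^2 .
\]
Dividing the expansion by $h$ gives
\begin{equation}\label{eq:flux}
p'+V'p=\frac{\sqrt{2h}}3\mu_3\,p''-h\Big[\frac12(V'^2p)'+(V'p)''+\frac\kappa6p'''\Big]+O(h^{3/2}).
\end{equation}

\textbf{2. Comparison with $\pi$.} Call the right side $F$. The function $p-\pi$ solves the same first-order equation and has integral zero. Thus
\[
(p-\pi)(x)=a\,\pi(x)+\int_0^xe^{V(y)-V(x)}F(y)\,dy
\]
for a constant $a$. For $y$ between $0$ and $x$ we have $V(x)-V(y)\ge\lambda(x-y)^2/2$. So the last term has $L^1$ and $L^\infty$ norms at most $C\|F\|_1$, and then $|a|\le C\|F\|_1$. This proves the bound in (a). By \eqref{eq:flux}, the same bound holds on compact sets for any fixed number of derivatives, which completes (a).

If $\mu_3=0$, we may therefore replace $p$ by $\pi$ inside the bracket in \eqref{eq:flux}, with a local error $O(h^2)$. Now use $V'\pi=-\pi'$ and $V'^2\pi=\pi''+V''\pi$, and divide by $p=\pi+O(h)$. This gives (b).

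\textbf{3. Bayes' rule.} Put $x=x_{\sqrt h}(y,\xi)$. A change of variables shows that the conditional expectation in (c) equals $\E[(x-y)\,p(x)\,\partial_yx]/p(y)$. On compact sets,
\[
x-y=-\sqrt{2h}\,\xi+hV'(y)+O(h^{3/2}),\qquad p(x)\,\partial_yx=p(y)-\sqrt{2h}\,\xi\,p'(y)+O(h).
\]
Multiplying and averaging gives (c).
\end{proof}

Part (c) is the backward drift $-b+a\,\partial\log p$ of \cite{krishnan}, with $b=-V'$ and $a=2$. Part (b) confirms the role of $\kappa=3$ identified there. It also shows that at equilibrium the local errors of order $h^2$ accumulate, so that a kurtosis mismatch moves the score at order $h$.

\section{Absolute continuity in every dimension}\label{sec:ac}

Here Lemma \ref{lem:round} is combined with a moment estimate, and decoupling is not needed. We use the $d$-dimensional versions of $S_N$ and $\Delta_N$.

\begin{theorem}[Absolute Continuity]\label{thm:ac}
Under Assumption \ref{ass}, in any dimension, there are $h_0,c>0$ such that $\|\Delta_N\nu_h\|_1\le CN^{-c}$ for all $h<h_0$ and $N\ge1$. Consequently $\nu_h$ has a density $p_h$, and $\|p_h-\pi\|_1\le Ch^{c'}$ for some $c'>0$.
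\end{theorem}

\begin{proof}
Let $N$ be large, and let $f$ be real with $|f|\le1$ and spectrum in $\{N\le|\eta|\le4N\}$. Then $|\nabla f|\le CN$, and $f=\operatorname{div}Y$ with $|Y|\le C/N$. We show that $|\int f\,d\nu_h|\le CN^{-c}$.

\textbf{1. Parameters.} Put $T=\lfloor\log N/(8L)\rfloor$, $A=C_0+1$ and $k_0=\lceil16L\rceil$. Let $A_0=3\dim\mathcal P_{k_0}$. With $\alpha$ from Lemma \ref{lem:coarse}(b), fix an integer $n$ such that $\alpha n/8\ge A_0+d+2$. Let $s$ and $\ell$ be powers of two comparable to $N^{-1/(8n)}$ and $s^{\alpha/(2d)}$, respectively. Fix $k\ge\max(k_0,2n)$ such that $\ell^k\le N^{-2}$ for large $N$.

Cover $\{|x|\le T\}$ by dyadic cubes $U$ of side $\ell$, and split these into cubes $Q$ of side $s$. Call $Q$ \emph{bad} if $|\int_Qf\circ\Phi_T\,d\nu_h|\ge2N^{-\alpha/16}$. Fix cubes $Q_1,\dots,Q_n$ in one $U$, at mutual distances at least $s$. We bound the probability that $G_T$ holds and all of them are bad.

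\textbf{2. Rounding.} Choose $x_0$ at distance between $\ell$ and $C\ell$ from every point of $U$. Let
\[
\Psi(x)=x-x_0+\zeta(x-x_0),
\]
where $\zeta\in\mathcal P_k$ has no constant term, is independent of the blocks, and has a fixed smooth density supported close to $0$. Apply Lemma \ref{lem:round} to $\theta_0=\jet(\Psi^{-1})$. Obtain $\hat\theta$ from $\theta$ by discarding the terms of degree above $k_0$ and rounding the other coefficients to $N^{-2}\mathbb Z$. On $G_T$ it takes at most $N^{A_0}$ values.

Put $H=\hat\theta\circ\Gamma$. Since $\|\Gamma\|\le CN^{-1/(8L)}$, \eqref{eq:taylor} gives $|\Phi_T-H\circ\Psi|\le CN^{-2}$ on $U$. So if all the $Q_i$ are bad, then
\begin{equation}\label{eq:Z}
Z_i:=\int_{Q_i}f\circ H\circ\Psi\,d\nu_h\quad\text{satisfies}\quad|Z_i|\ge N^{-\alpha/16}\qquad(1\le i\le n).
\end{equation}
On a ball $\{|y|\le C\ell\}$ containing every possible $\Psi(U)$, \eqref{eq:der} and \eqref{eq:taylor} also give $|(DH)^{-1}|\le Ce^{LT}\le CN^{1/8}$ and $|D^2H|\le C$. Put $\tilde Y=(DH)^{-1}\,Y\circ H$. By the chain rule, on this ball,
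\begin{equation}\label{eq:div}
f\circ H=\operatorname{div}\tilde Y+\tilde f,\qquad|\tilde Y|+|\tilde f|\le CN^{-3/4}.
\end{equation}

\textbf{3. A moment estimate.} Freeze a possible value of $H$, and average over $\zeta$ alone. Expand $\prod_iZ_i^2$ as an integral over points $x_i,x_i'\in Q_i$. Let $\mathcal I$ be the set of $i$ with $|x_i-x_i'|\ge N^{-1/4}$. For $i\in\mathcal I$ put
\[
q_i(x)=\prod_z\frac{\langle x-z,\,x_i-z\rangle}{|x_i-z|^2},
\]
where $z$ runs over $x_0$ and the other $2n-1$ points. This polynomial in $x-x_0$ has degree $2n$, no constant term, and coefficients at most $CN^{1/4}s^{-2n}\le CN^{1/2}$. Adding a multiple of $q_i$ to one component of $\zeta$ moves that component of $\Psi(x_i)$ at unit speed and fixes the images of the other points.

For each $i\in\mathcal I$, insert \eqref{eq:div} at the point $\Psi(x_i)$ and integrate by parts in these directions. All derivatives fall on the density of $\zeta$, so each such $i$ yields a factor $CN^{1/2-3/4}$. For $i\notin\mathcal I$, the pair $(x_i,x_i')$ lies in a set of $\nu_h\otimes\nu_h$-measure at most $CN^{-\alpha/4}$. Hence $\E\prod_iZ_i^2\le CN^{-\alpha n/4}$, and \eqref{eq:Z} has probability at most $CN^{-\alpha n/8}$.

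\textbf{4. Summation.} Sum over $\hat\theta$ and over $\Gamma$, using Lemma \ref{lem:round}(iii) and $4^T\le N$. Then sum over the choices of $Q_1,\dots,Q_n$, of which there are at most $C(T/s)^{dn}\le N^d$. The total probability is at most $CN^{A_0+1+d-\alpha n/8}\le C/N$.

Outside this event, on $G_T$, no $U$ contains $n$ separated bad cubes, so each $U$ contains at most $3^dn$ bad cubes. By stationarity and Lemmas \ref{lem:block} and \ref{lem:coarse}(b),
\[
\Big|\int f\,d\nu_h\Big|\le C\Big[\frac1N+e^{-T}+(T/\ell)^ds^\alpha+(T/s)^dN^{-\alpha/16}\Big]\le CN^{-c}.
\]
Duality gives the first assertion, and summing over dyadic $N$ gives the density.

Finally, Taylor expansion shows that one step of \eqref{eq:rec} moves $\pi$ by $O(h^{3/2})$ in $L^1((1+|x|)dx)$, since the terms of order $\sqrt h$ and $h$ vanish. One step also contracts the Wasserstein distance $\mathcal W_1$ by $1-\lambda h$. Hence $\mathcal W_1(\nu_h,\pi)\le C\sqrt h$, and $\|p_h-\pi\|_1\le CN\sqrt h+CN^{-c}$ for all $N\ge1$. Take $N=h^{-1/4}$.
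\end{proof}

\section{Conclusion and Outlook}

For a nonlinear drift, coin flips are enough to produce a regular equilibrium at every small step size. On the line the equilibrium has a true score, which governs the reversed walk and carries the predicted kurtosis bias. Three questions remain open here.
\begin{enumerate}
\item \textbf{Smoothness for $d\ge2$.} We obtain only the fractional regularity of Theorem \ref{thm:ac}. A high frequency may constrain just one component of a map, so Lemma \ref{lem:list} has no direct analogue.
\item \textbf{Effective thresholds.} The proof of \eqref{eq:two} uses compactness and gives no value for $h_r$.
\item \textbf{Other coefficients.} We have used strong convexity and a constant diffusion tensor. The quadratic potential, which is Erd\H{o}s's problem, lies outside the method, because Proposition \ref{prop:jet} fails for it.
\end{enumerate}

\appendix

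\section{Proof of Proposition \ref{prop:jet}}\label{app:jet}

Let $\mathfrak g$ be the smallest Lie algebra of vector fields on $\R^d$ that contains $\partial_1,\dots,\partial_d$ and is stable under brackets with $\nabla V$. Its elements are analytic, it is closed under differentiation, and it contains $\nabla\partial^\gamma V$ for $|\gamma|\ge1$. We first show that, at every point, its elements realize every Taylor polynomial.

Take the point as the origin of coordinates. Let $\mathfrak g_j$ be the space of degree-$j$ parts of those elements of $\mathfrak g$ that have no terms of lower degree. Then $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j-1}$, and we must show that $\mathfrak g_j$ contains all homogeneous fields of degree $j$. We will use
\begin{equation}\label{eq:witt}
[x_1^2\partial_1,\ x_1^j\partial_1]=(j-2)\,x_1^{j+1}\partial_1 .
\end{equation}

\textbf{1. The line.} This is Lie's classical argument. If a nonzero element of $\mathfrak g$ vanishes to order at least $3$, differentiation gives $\mathfrak g_j\ne0$ for $j\le3$, and \eqref{eq:witt} gives it for all $j$. Otherwise $\dim\mathfrak g\le3$. In that case the coefficients of the fields in $\mathfrak g$ form a differentiation-invariant space of exponential polynomials. It contains $1$ and the bounded nonconstant function $V''$, so it is spanned by $1$, $\cos\omega x$ and $\sin\omega x$ for some $\omega\ne0$. But $[V'\partial,\sin(\omega x)\partial]$ has an unbounded coefficient, which is a contradiction.

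\textbf{2. Dimension $d\ge2$.} The vectors $(\partial^\beta\partial^\gamma V(0))_{2\le|\beta|\le4}$, with $|\gamma|\ge1$, span their ambient space. Otherwise a nontrivial combination of the $\partial^\beta V$ would have all derivatives of positive order equal to zero at the origin. By analyticity it would be constant, contrary to Assumption \ref{ass}.

Hence, for $j=1,2,3$, the space $\mathfrak g_j$ contains the gradient of every homogeneous polynomial of degree $j+1$. In particular $\mathfrak g_1$ contains the symmetric matrices and their commutators, so it contains all matrices. By \eqref{eq:witt}, $x_1^j\partial_1\in\mathfrak g_j$ for every $j$. Being stable under $\mathfrak g_1$, the space $\mathfrak g_j$ is invariant under linear changes of variable with positive determinant. It therefore contains $\langle a,x\rangle^jv$ whenever $\langle a,v\rangle\ne0$, and by continuity for all vectors $a,v$. These fields span the homogeneous fields of degree $j$.

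\textbf{3. H\"ormander's theorem.} Lift a vector field $v$ to $\mathcal J_k$ by $\hat v(b)=\jet(v\circ b)$. The lift preserves brackets. Since $b$ is locally invertible, the map sending the Taylor polynomial of $v$ at $b(0)$ to $\hat v(b)$ is a linear isomorphism. So the lift of $\mathfrak g$ spans every tangent space of $\mathcal J_k$.

Let $\phi_t$ be the flow of $dX=-\nabla V(X)\,dt+\sqrt2\,dB_t$, with $B_t$ a Brownian motion. Then $\jet(\phi_t\circ\theta)$ is a nonexplosive diffusion on $\mathcal J_k$, started at $\theta$, with generator $\sum_i\hat\partial_i^2-\widehat{\nabla V}$. We have verified the parabolic H\"ormander condition: the ideal generated by the noise fields spans everywhere. Under this condition the transition probabilities at positive times have a density that is jointly smooth in both endpoints \cite{hormander,ik}. Let $\varrho$ be this density at time $1/\lambda$.

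\textbf{4. Convergence.} Take any sequence $h\to0$ with admissible noise laws. By Donsker's theorem for triangular arrays and Skorokhod's representation, we may assume that the rescaled partial sums of the noise converge uniformly to Brownian motion. After the noise is subtracted, \eqref{eq:rec} is Euler's method for an ordinary differential equation. Gr\"onwall's inequality, applied to it and to its variational equations, shows that $g\to\phi_{1/\lambda}$ locally uniformly with $k$ derivatives. Hence $\jet(g\circ\theta_h)\to\jet(\phi_{1/\lambda}\circ\theta)$. \qed

\begin{remark}[Examples]\label{rem:ex}
For small $\epsilon\ne0$, the potential $|x|^2/2+\epsilon e^{-|x|^2}$ satisfies Assumption \ref{ass} in every dimension, as the Fourier transform shows. So does the logistic regression potential $\lambda|x|^2/2+\sum_i\log(1+e^{\langle a_i,x\rangle})$, if the $a_i$ are pairwise nonparallel and no nonzero quartic form vanishes on all of them. Indeed, suppose that $\sum_{j=2}^4q_j(\partial)V$ is constant, with $q_j$ homogeneous of degree $j$. The poles along the complex hyperplanes $\langle a_i,x\rangle=\pi\sqrt{-1}$ must cancel. This forces $q_j(a_i)=0$ for all $i$ and $j$, and so $q_j=0$.
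\end{remark}

\section{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

\textbf{(a)} Suppose first that the noise is Gaussian. Write $\xi_i=\zeta/\sqrt{n_h}+\xi_i'$, where $\zeta$ is standard Gaussian and independent of $(\xi_i')_{i<n_h}$. Then $\partial g(x)/\partial\zeta\ge\sqrt{2hn_h}\,e^{-L}\ge c$. So $g(x)$ has a density bounded by a constant $C$, uniformly in $x$ and $h$.

For general noise, Donsker's theorem couples the rescaled partial sums with Gaussian ones at a uniform distance that tends to zero in probability. As noted in the proof of Lemma \ref{lem:block}, $g(x)$ is Lipschitz in this path, uniformly in $x$. Hence $\PP(g(x)\in J)\le3C|J|+o(1)$, uniformly in $x$ and in $|J|\ge\delta$. Take $C_1=3C+1$.

\textbf{(b)} Bounds of this type are well known for a fixed system \cite{gkm}, but we need uniformity in $h$. Let $\psi(y)=(8/\lambda+|y|^2)^{-1}$. Since $\langle\nabla V(y),y\rangle\ge\lambda|y|^2$,
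\[
\frac{\operatorname{tr}\nabla^2\psi+\langle\nabla V,\nabla\psi\rangle}{\psi}\le-\frac{2d+\lambda|y|^2}{8/\lambda+|y|^2}\le-c .
\]
The inverse of one step sends $y$ to $y'=y-\sqrt{2h}\,\xi+h\nabla V(y)+O(h^{3/2}(1+|y|))$. As $|D^j\psi|\le C(1+|y|)^{-j}\psi$ for $j\le3$, Taylor's theorem gives $\E\psi(y')\le(1-ch+Ch^{3/2})\psi(y)$. The inverse steps are independent, so $\E\psi(\Phi_t^{-1}(y))\le Ce^{-c't}$ for small $h$.

The moment bound on $\nu_h$ gives $\nu_h(\{|x-z|\le1\})\le C\psi(z)$. By stationarity and \eqref{eq:der},
\[
\nu_h\big(\{|x-y|\le e^{-Lt}\}\big)\le\E\,\nu_h\big(\{|x-\Phi_t^{-1}(y)|\le1\}\big)\le Ce^{-c't}.
\]
This proves (b) with $\alpha=\min(1,c'/L)$. \qed

\end{document}
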